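\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{alemma}{Appendix Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}

\title{Exact Convergence Rates of the Convolutional Neural Tangent Kernel\\ for Arbitrary Inputs and Image Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hdr} proved that on the Edge of Chaos the Neural Tangent Kernel (NTK), divided by the depth $L$, approaches a trivial kernel at the rate $\Theta(\log(L)/L)$. For convolutional networks, their theorem requires an assumption that only spatially constant images satisfy. We remove this assumption, for ReLU and for Tanh, and determine how the rate depends on the side length $M$ of the image, in spatial dimension $D\le 3$. For ReLU, the off-diagonal kernel is proportional to $\frac14(L-L_*)_++\frac38\log L+\bigO(M^2)$, where $L_*$ is an explicit delay that depends on the inputs. The exact worst-case rate is therefore $\Theta(\min\{1,(M^2\log M+\log L)/L\})$. For Tanh, the rate $\Theta(\log(L)/L)$ holds with constants independent of $M$ on bounded, patchwise separated inputs. Finally, when $L\ll M^2$, the ReLU kernel follows a different law: for images with independent pixels it grows like $L^{(D+2)/6}$, and we identify its limiting distribution.
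\end{abstract}

\section{Introduction}
Very wide neural networks trained by gradient descent behave like kernel methods, and their kernels degenerate as the depth grows. The speed of this degeneration is well understood for fully-connected networks (FFNNs). A convolutional network (CNN) has a second large parameter, the size of the image. This paper gives the exact convergence rate in both parameters.

\paragraph{Neural Tangent Kernel.} The NTK of \citet{jacot} is the inner product of the parameter gradients of a network at two inputs. At infinite width it is deterministic, does not change during training, and can be computed layer by layer. \citet{arora} derived the recursion for CNNs, where the width is the number of channels.

\paragraph{Information propagation.} The variances of the initial weights and biases determine an ordered and a chaotic phase, separated by the Edge of Chaos (EOC) \citep{poole,schoenholz}. On the EOC, correlations between inputs tend to one polynomially fast \citep{hayou}. Theorem~1 of \citet{hdr} describes the consequence for the NTK. After division by the depth $L$ and by the limiting variance, its off-diagonal entries tend to $1/4$ for ReLU and to $1/3$ for Tanh, at the rate $\Theta(\log(L)/L)$.

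For CNNs this is proved under their Assumption~1: for all inputs $x,x'$ in the dataset, the inner product of a patch of $x$ with a patch of $x'$ does not depend on the two locations. Taking $x'=x$ shows that all patches of $x$ are equal. Every image is then constant in each channel, and the CNN recursion is the FFNN recursion.

\paragraph{Contributions.} We treat general images with $M^D$ pixels, $D\in\{1,2,3\}$.
\begin{itemize}
\item For ReLU, we prove an expansion of the NTK that is uniform in $M$ and only requires the angle between the two images to be bounded below (Theorem~\ref{thm:relu}). The linear growth starts after a delay $L_*$, which is computed from the pixel energies by linear averaging.
\item We deduce the exact worst-case rate in $L$ and $M$. The trivial limit is approached uniformly only at depths $L\gg M^2\log M$, and we find the exact profile of the transition (Corollary~\ref{cor:rate}).
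\item For Tanh, we remove the same assumption. On bounded, patchwise separated inputs, the error term does not depend on $M$ (Theorem~\ref{thm:tanh}).
\item For ReLU and $L\ll M^2$, we prove a local formula for the NTK in terms of the gradient of a ratio of variances. It gives the growth $L^{(D+2)/6}$ for independent pixels, and a plateau of height $M^{2/3}$ for smooth images (Theorem~\ref{thm:large}).
\end{itemize}
Table~\ref{tab} collects these results.

\begin{table}[t]
\centering\small
\caption{Off-diagonal NTK of a CNN on the EOC, divided by the limiting variance.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
 & Inputs & Depth & Kernel\\
\midrule
\citet{hdr} & constant images & $L\to\infty$ & $L/4$ or $L/3$, error $\Theta(\log L)$\\
\midrule
ReLU & separated in angle & $L\ge M^2$ & $\frac14(L-L_*)_++\frac38\log L+\bigO(M^2)$\\
ReLU & independent pixels & $1\ll L\ll M^2$ & of order $L^{(D+2)/6}$\\
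ReLU & smooth images & $M^{2/3+\delta}\le L\ll M^2$ & of order $M^{2/3}$\\
Tanh & separated patches & all $L$ & $\frac13(L+\nu\log L)+\bigO(1)$, $\nu<0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} For ReLU FFNNs, \citet{terjek} showed that the NTK is nearly an affine function of the inverse cosine distance between activations. Their estimates give $L/4+\frac38\log L+\bigO(1)$, which is the case $M=1$ of Theorem~\ref{thm:relu}. We use their affine relation, and the inverse-distance coordinate of \citet{hayou,hdr}, in a perturbed form (Appendix Lemma~\ref{lem:envelope}).

For CNNs, \citet{xiao18} decomposed the linearized covariance recursion into Fourier modes. \citet{xiao20} derived the leading behaviour of the critical NTK by expanding around the fixed point, at fixed image size and with inputs normalized to the fixed-point variance. The delay found here is caused by spatial variation of the variances, so it is absent when they start at their fixed point. \citet{tamai} identified signal propagation in critical infinite-channel CNNs with the mean-field theory of absorbing phase transitions, including spatial diffusion. We share that reaction--diffusion viewpoint; our ReLU results come from an additional source term. \citet{matveev} studied numerically a different joint limit, in depth and number of channels. We know of no earlier convergence rate for the critical convolutional NTK on general inputs that is uniform in the image size.

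\section{Convolutional Networks and Neural Tangent Kernel}
Fix $D\in\{1,2,3\}$ and an integer $k\ge1$. The set of locations is $V=(\Z/M\Z)^D$, the filter is $\mathit{ker}=\{-k,\dots,k\}^D$, and an input is $x=(x_\alpha)_{\alpha\in V}$ with $x_\alpha\in\R^{n_0}$. Thus $x\in\R^d$ with $d=n_0M^D$. The network is
\[
y^l_{i,\alpha}(x)=\frac{\sigma_w}{\sqrt{n_{l-1}|\mathit{ker}|}}\sum_{j=1}^{n_{l-1}}\sum_{\beta\in \mathit{ker}}w^l_{i,j,\beta}\,\phi\big(y^{l-1}_{j,\alpha+\beta}(x)\big)+\sigma_b\,\mathrm{b}^l_i ,
\]
with $x$ in place of $\phi(y^0)$ and with independent standard Gaussian parameters. This is the architecture of \citet{hdr}, written in dimension $D$. The case $M=1$ has the kernel of an FFNN.

For $z:V\to\R$, let
\[
(Pz)(\alpha)=\frac1{|\mathit{ker}|}\sum_{\beta\in \mathit{ker}}z(\alpha+\beta),\qquad \av z=M^{-D}\sum_{\alpha\in V}z(\alpha),\qquad \|z\|_p=\av{|z|^p}^{1/p}.
\]
The operator $P$ is the transition matrix of a random walk whose steps have variance $v=k(k+1)/3$ in each coordinate. We write $\nabla z$ for the vector of the $D$ forward differences of $z$. Products and nonlinear functions act pointwise.

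Let $q^l_{\alpha,\alpha'}(x,x')$ and $K^l_{\alpha,\alpha'}(x,x')$ be the covariance and the NTK of $y^l_{1,\alpha}(x)$ and $y^l_{1,\alpha'}(x')$ in the limit of infinitely many channels. Replacing $x'$ by its translate $(x'_{\beta+\alpha'-\alpha})_\beta$ turns the entry $(\alpha,\alpha')$ into the entry $(\alpha,\alpha)$. Since our inputs are arbitrary, it is enough to study
\[
a_l(\alpha)=q^l_{\alpha,\alpha}(x,x),\quad b_l(\alpha)=q^l_{\alpha,\alpha}(x',x'),\quad r_l(\alpha)=q^l_{\alpha,\alpha}(x,x'),\quad K_l(\alpha)=K^l_{\alpha,\alpha}(x,x').
\]
Set $h_l=\sqrt{a_lb_l}$, $\rho_l=r_l/h_l$ and $u_l=1-\rho_l\in[0,2]$. For standard Gaussians $Z,Z_t$ with correlation $t$, let
\[
F(a,b,t)=\sigma_b^2+\sigma_w^2\E[\phi(\sqrt aZ)\phi(\sqrt bZ_t)],\qquad \dot F(a,b,t)=\sigma_w^2\E[\phi'(\sqrt aZ)\phi'(\sqrt bZ_t)].
\]
The infinite-width recursion (\citealp{arora}; \citealp[Lemma 2]{hdr}) starts from $K_1=r_1=\sigma_b^2+\frac{\sigma_w^2}{n_0}P[\alpha\mapsto x_\alpha\cdot x'_\alpha]$ and reads
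\begin{equation}\label{eq:rec}
r_{l+1}=P\,F(a_l,b_l,\rho_l),\qquad K_{l+1}=P\big[\dot F(a_l,b_l,\rho_l)K_l\big]+r_{l+1}.
\end{equation}
The recursions for $a_l$ and $b_l$ are those for $r_l$ with equal inputs. Where $h_l=0$ we have $r_l=K_l=0$, and the value given to $\rho_l$ is irrelevant.

\section{Asymptotic Neural Tangent Kernel}
\paragraph{Edge of Chaos.} For ReLU, the EOC is $(\sigma_b,\sigma_w)=(0,\sqrt2)$. Then $F=\sqrt{ab}\,f(t)$ and $\dot F=f'(t)$, where
\[
f(t)=\tfrac1\pi\big(t\arcsin t+\sqrt{1-t^2}\big)+\tfrac t2 .
\]
For Tanh we take $\sigma_b>0$. The map $a\mapsto F(a,a,1)$ has a unique fixed point $q>0$ (see Section~\ref{sec:ptanh}). We set $f(t)=F(q,q,t)/q$, and the EOC is the condition $f'(1)=1$. All networks below are on the EOC.

\citet{hdr} work on the set $B_\epsilon$ of pairs whose first-layer correlations are at most $1-\epsilon$ at all pairs of locations. For ReLU we use the larger set
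\[
\widetilde B_\epsilon=\{(x,x'):\ x,x'\ne0,\ \ x\cdot x'\le(1-\epsilon)\|x\|\|x'\|\},\qquad \epsilon\in(0,1).
\]
The inclusion $B_\epsilon\subset\widetilde B_\epsilon$ follows from the Cauchy--Schwarz inequality. Images in $\widetilde B_\epsilon$ may share patches and may vanish on most of $V$.

Unless stated otherwise, positive constants $c,C$ and the constants in $\bigO$ and $\Theta$ depend only on $k$, $D$ and $\epsilon$. They never depend on $M$, $L$ or $n_0$.

\subsection{ReLU networks: a delayed linear growth}
Define the pixel energies $\mathcal E(\alpha)=2\|x_\alpha\|^2/n_0$ and $\mathcal E'(\alpha)=2\|x'_\alpha\|^2/n_0$. For ReLU, \eqref{eq:rec} gives $a_l=P^l\mathcal E$ and $b_l=P^l\mathcal E'$. Hence $h_l$ tends to $Q=2\|x\|\|x'\|/d$. The \emph{delay} of the pair is
\[
L_*=\min\big\{l\ge1:\ \|\Delta_l\|_2\le M^{-2}\big\},\qquad \Delta_l=P^l\Big[\frac{\mathcal E}{\av{\mathcal E}}-\frac{\mathcal E'}{\av{\mathcal E'}}\Big].
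\]

\begin{thm}[NTK of a ReLU CNN on the EOC]\label{thm:relu}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,k,D)$ such that, for all $M\ge1$, all $(x,x')\in\widetilde B_\epsilon$ and all $L\ge M^2$,
\[
\max_{\alpha\in V}\Big|\frac{K_L(\alpha)}{Q}-\frac14(L-L_*)_+-\frac38\log L\Big|\le CM^2 .
\]
If instead $x'$ is a positive multiple of $x$, then $K_L=Lh_L$ for all $L$.
\end{thm}

Every pair of nonzero inputs falls under one of the two cases. For fixed $M$, the delay is bounded and the theorem gives the rate $\Theta(\log(L)/L)$ without Assumption~1, with leading constant $3/8$. To describe the dependence on $M$, let
\[
\Err(L,M)=\sup_{(x,x')\in\widetilde B_\epsilon}\ \max_{\alpha\in V}\Big|\frac{K_L(\alpha)}{LQ}-\frac14\Big|,\qquad L_M=\frac{M^2\log M}{\pi^2v}.
\]

\begin{cor}[Exact rate in depth and image size]\label{cor:rate}
There is $C_0=C_0(\epsilon,k,D)$ such that, uniformly over $M\ge1$ and $L\ge C_0M^2$,
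\[
\Err(L,M)=\Theta\Big(\min\Big\{1,\frac{M^2\log M+\log L}{L}\Big\}\Big).
\]
Moreover, if $M\to\infty$ and $L/L_M\to t\in(0,\infty)$, then $\Err(L,M)\to\frac14\min\{1,1/t\}$. Both statements also hold with $B_\epsilon$ in place of $\widetilde B_\epsilon$.
\end{cor}

The term $\log(L)/L$ thus dominates only when $L\ge M^{M^2}$. At smaller depths, the worst-case rate is set by the delay.

\subsection{Tanh networks}
With Tanh, the nonlinearity drives the variance to $q$ at every location, without waiting for diffusion across the image. What matters is then the spatial scale on which the two images differ. Let
\[
\nu=1-\frac{2f'''(1)}{3f''(1)^2}.
\]

\begin{thm}[NTK of a Tanh CNN on the EOC]\label{thm:tanh}
We have $\nu<-2/3$. For all $\Lambda,\epsilon>0$ there is $C=C(\sigma_b,\sigma_w,\Lambda,\epsilon)$ with the following property. Suppose that $a_1,b_1\le\Lambda$, and that $P^N(1-\rho_1)\ge\epsilon$ on $V$ for some integer $N\ge0$. Then, for all $L\ge1$,
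\[
\max_{\alpha\in V}\Big|\frac{K_L(\alpha)}q-\frac{L+\nu\log L}3\Big|\le C(N+1).
\]
If instead $x'=x$ and $a_1\le\Lambda$, then $\|K_L-qL\|_\infty\le C$.
\end{thm}

On $B_\epsilon$ we can take $N=0$, so the rate is $\Theta(\log(L)/L)$ uniformly in $M$. The theorem also applies to every pair $x\ne x'$. Indeed, since $\sigma_b>0$, we have $\rho_1(\alpha)=1$ only where the two patches coincide. By Fact~\ref{fact:heat}, we can then take $\epsilon=\frac34\av{1-\rho_1}>0$ and $N=\bigO(M^2)$.

The inequality on $\nu$ matters even for FFNNs. The lower bound of \citet{hdr} for Tanh needs $\nu\ne0$, which is not verified there.

\subsection{ReLU networks on large images}
We now consider $L\ll M^2$. In this range, the diagonal of the ReLU kernel still equals $La_L$, but the off-diagonal entries can be of smaller order.

\begin{thm}[NTK before spatial mixing]\label{thm:large}
Consider a ReLU CNN, and let $L\to\infty$ with $L/M^2\to0$.
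\begin{enumerate}
\item[(a)] Let the pairs $(x_\alpha,x'_\alpha)$, $\alpha\in V$, be i.i.d.\ with a fixed law. Assume that $\mathcal E(0)$ and $\mathcal E'(0)$ have mean one and finite moments of all orders, and that $\varsigma^2=\Var(\mathcal E(0)-\mathcal E'(0))>0$. Then, with $\mathbf Z\sim\mathcal N(0,I_D)$,
\[
\frac{K_L(0)}{L^{(D+2)/6}}\longrightarrow\Big(\frac{16\pi^2(4\pi v)^{D/2}}{3\varsigma^2|\mathbf Z|^2}\Big)^{1/3}\quad\text{in distribution.}
\]
\item[(b)] Let $\mathcal E(\alpha)=A(\alpha/M)$ and $\mathcal E'(\alpha)=B(\alpha/M)$, where $A,B$ are fixed positive $C^1$ functions on $(\R/\Z)^D$. Let $\alpha/M\to z$, and assume that the gradient $G_0$ of $\log(A/B)$ at $z$ is nonzero. If $L\ge M^{2/3+\delta}$ for a fixed $\delta>0$, then
\[
\frac{K_L(\alpha)}{M^{2/3}}\longrightarrow\sqrt{A(z)B(z)}\,\Big(\frac{8\pi^2}{3v|G_0|^2}\Big)^{1/3}.
\]
\end{enumerate}
\end{thm}

In both cases $K_L/L$ tends to $0$ instead of $Q/4$. The leading term depends on the inputs only through their pixel energies. Both parts follow from a deterministic statement, in which we view functions on $V$ as periodic functions on $\Z^D$.

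\begin{prop}[Local law]\label{prop:local}
Consider a sequence of ReLU CNNs, input pairs and locations $\alpha$, with depth $L\to\infty$. Let $A,B>0$ and $G\in\R^D\setminus\{0\}$ vary along the sequence, with $G\to0$. Put $N=\lceil|G|^{-2/3}\log^2L\rceil$ and $R=\sqrt N\log L$, and assume $2N<L$. Suppose that, uniformly over $L-2N\le l\le L$ and $|\beta-\alpha|_\infty\le3R$,
\[
a_l(\beta)\sim A,\qquad b_l(\beta)\sim B,\qquad \nabla\log(a_l/b_l)(\beta)=G+o(|G|).
\]
Then $K_L(\alpha)\sim\sqrt{AB}\,\big(8\pi^2/(3v|G|^2)\big)^{1/3}$.
\end{prop}

\section{Conclusion and Limitations}
At fixed image size, the convergence rate of \citet{hdr} holds for CNNs on arbitrary inputs. It is uniform in the image size for Tanh on bounded, patchwise separated inputs. It is not uniform for ReLU, where the approach to the trivial kernel can be postponed to a depth of order $M^2\log M$.

Our results concern infinitely many channels, periodic padding and stride one. We do not treat residual networks, and we make no claim about test error. The restriction $D\le3$ is used in Appendix Lemma~\ref{lem:mass} and in Theorem~\ref{thm:large}(a). For $M^2\le L\le L_*$, Theorem~\ref{thm:relu} bounds the kernel by $\bigO(QM^2)$ but does not give its exact order.

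\section{Proof techniques}
\paragraph{Theorems \ref{thm:relu} and \ref{thm:tanh}.} In an FFNN with stationary variances, $u_l$ is an orbit of the map
\[
g(u)=1-f(1-u).
\]
In a CNN, we follow the minimum and the maximum of $u_l$ over $V$. Once the variances have settled, these two envelopes satisfy the scalar recursion up to one-sided, summable errors. Appendix Lemma~\ref{lem:envelope} shows that this determines the NTK, provided that the envelopes start at comparable values.

For ReLU, the main work is to find the depth at which this happens. Averaging two variance profiles that are not proportional creates decorrelation. This adds a source to the recursion for $u_l$, which competes with the absorption $u-g(u)\asymp u^{3/2}$. The total mass of the source is a telescoping sum controlled by $\|\Delta_l\|_2^2$. Appendix Lemma~\ref{lem:mass} shows that enough of this mass survives, however concentrated it is. That lemma is a discrete form of the subcriticality condition $3/2<1+2/D$ of \citet{bf} for the heat equation with absorption and measure data.

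\paragraph{Proposition \ref{prop:local} and Theorem \ref{thm:large}.} Under the assumptions of the proposition, the source is nearly constant over the time that $u_l$ needs to reach equilibrium. A maximum principle shows that $u_l$ is close to the value at which source and absorption balance. The NTK is then a geometric series along a random walk.

\section{Proofs}
We use Facts~\ref{fact:heat} and~\ref{fact:g} and Appendix Lemmas~\ref{lem:envelope} and~\ref{lem:mass}, all of which are proved in the appendix.

\subsection{The ReLU recursion}
For ReLU, \eqref{eq:rec} becomes
\begin{equation}\label{eq:relu}
r_{l+1}=P[h_lf(\rho_l)],\qquad K_{l+1}=P[g'(u_l)K_l]+r_{l+1}.
\end{equation}
The Cauchy--Schwarz inequality gives $Ph_l\le h_{l+1}$. Since $0\le g'\le1$ and $|r_l|\le h_l$, induction yields
\begin{equation}\label{eq:crude}
|K_l|\le l\,h_l .
\end{equation}
Wherever the variances involved are positive, define
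\[
S_l=1-\frac{Ph_l}{h_{l+1}}\in[0,1],\qquad P_lz=\frac{P[h_lz]}{Ph_l},\qquad J_l=\frac{K_l}{h_l}.
\]
The operator $P_l$ is stochastic, and \eqref{eq:relu} takes the form
\begin{equation}\label{eq:norm}
u_{l+1}=S_l+(1-S_l)P_l\,g(u_l),\qquad J_{l+1}=(1-S_l)P_l[g'(u_l)J_l]+1-u_{l+1}.
\end{equation}
Let $\E_\alpha$ and $\Var_\alpha$ refer to the probability on $\beta$ proportional to $P(\alpha,\beta)b_l(\beta)$, and let $Y=\sqrt{a_l/b_l}$. Then $(1-S_l(\alpha))^2=(\E_\alpha Y)^2/\E_\alpha Y^2$, that is,
\begin{equation}\label{eq:S}
S_l(\alpha)\big(2-S_l(\alpha)\big)=\frac{\Var_\alpha Y}{\E_\alpha Y^2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:relu}: ReLU on the EOC}
If $x'$ is a positive multiple of $x$, then $r_l=h_l$ and $h_{l+1}=Ph_l$, so $K_l=lh_l$ by induction.

Now let $(x,x')\in\widetilde B_\epsilon$. By homogeneity we may assume $\av{a_1}=\av{b_1}=1$. Then $Q=1$, $\Delta_l=a_l-b_l$ and $\av{r_1}\le1-\epsilon$. Let $T=M^2$, and let $n=\Theta(T)$ be the integer in Fact~\ref{fact:heat}. That fact gives
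\begin{equation}\label{eq:mixed}
a_l,b_l,h_l\in[\tfrac34,\tfrac54]\quad(l\ge n+1),\qquad \|\Delta_{l+n}\|_2\le\tfrac14\|\Delta_l\|_2,\qquad L_*\le CT\log(2M).
\end{equation}
For the last bound we used $\av{\Delta_1}=0$ and $\|\Delta_1\|_1\le2$. Define
\[
l_1=\max\{L_*-1,n+1\},\qquad L_0=l_1+3n,
\]
so that $0\le L_0-L_*\le4n$. We will apply Appendix Lemma~\ref{lem:envelope} from layer $L_0$. Write
\[
m_l=\tfrac12(a_l+b_l),\qquad H_l=m_l-h_l,\qquad U_l=h_l-r_l,\qquad e_l=U_l+H_l=m_l-r_l .
\]
All four are nonnegative. Since $H_l=\Delta_l^2/\big(2(\sqrt{a_l}+\sqrt{b_l})^2\big)$, we have
\begin{equation}\label{eq:H}
\Delta_l^2/10\le H_l\le\Delta_l^2/6\qquad(l\ge n+1).
\end{equation}

\paragraph{Step 1: $\av{e_l}\ge cT^{-2}$ for $n+1\le l\le l_1$.}
If $n+1\le l<L_*$, this follows from \eqref{eq:H} and the definition of $L_*$. It remains to treat $l=n+1$.

The function $y\mapsto yf(r/y)$ is nondecreasing for $y\ge|r|$, because $f(t)-tf'(t)=\sqrt{1-t^2}/\pi\ge0$. We give such expressions the value $0$ at $y=0$. Since $h_l\le m_l$ and $m_{l+1}=Pm_l$,
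\[
e_{l+1}=P[m_l-h_lf(r_l/h_l)]\ge P[m_l-m_lf(r_l/m_l)]=P[m_l\,g(e_l/m_l)].
\]
Let $\gamma_l=g^{\circ(l-1)}(2)$ and $z_l=P^{l-1}e_1/2$, so that $0\le z_l\le m_l$. We claim that $e_l\ge\gamma_lz_l$. This holds for $l=1$. If it holds for $l$, then monotonicity and concavity of $g$ give
\[
m_l\,g(e_l/m_l)\ge m_l\,g(\gamma_lz_l/m_l)\ge z_l\,g(\gamma_l),
\]
and applying $P$ proves it for $l+1$. By Fact~\ref{fact:g}(c), $\av{e_{n+1}}\ge\gamma_{n+1}\epsilon/2\ge cT^{-2}$.

\paragraph{Step 2: the kernel is $\bigO(T)$ up to layer $L_0$.}
Extend $g$ by the value $1$ on $[2,\infty)$. The extension is concave, so $y\mapsto yg(U/y)$ is nondecreasing for each $U\ge0$. Let $\hat g(U)=g(2U)/2$. For $i\ge n+1$ we have $h_i\ge1/2$, and hence
\[
U_{i+1}=P[h_ig(U_i/h_i)]+(h_{i+1}-Ph_i)\ge P\hat g(U_i)+(h_{i+1}-Ph_i).
\]
Fix $l\in[n+1,l_1]$. Put $\zeta_0=U_l$ and $\zeta_j=h_{l+j}-Ph_{l+j-1}\ge0$ for $1\le j\le n$. The operator $P$ preserves means and $\av{h_i}=1-\av{H_i}$, so the total mass telescopes:
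\[
\sum_{j=0}^n\av{\zeta_j}=\av{U_l}+\av{H_l}-\av{H_{l+n}}\ge\tfrac12\av{e_l}.
\]
Here we used $\av{H_{l+n}}\le\frac{10}{96}\av{H_l}$, which follows from \eqref{eq:mixed} and \eqref{eq:H}. Step~1 and Appendix Lemma~\ref{lem:mass} give $\min U_{l+3n}\ge cT^{-2}$. Therefore
\begin{equation}\label{eq:lower}
\min u_l\ge cT^{-2}\qquad(4n+1\le l\le L_0).
\end{equation}
As $g'(u)\le1-\sqrt{2u}/\pi$, equation \eqref{eq:norm} gives $\|J_{l+1}\|_\infty\le(1-c/T)\|J_l\|_\infty+1$ in this range. Together with \eqref{eq:crude}, this shows that
\begin{equation}\label{eq:early}
\|J_l\|_\infty\le CT\qquad(n+1\le l\le L_0).
\end{equation}

\paragraph{Step 3: the source after the delay.}
The norm $\|\Delta_l\|_2$ is nonincreasing and $l_1+1\ge L_*$, so $\|\Delta_{l_1+1}\|_1\le1/T$. Let $l=l_1+1+j$ with $j\ge n$. By Fact~\ref{fact:heat},
\[
\|\Delta_l\|_\infty+M\|\nabla\Delta_l\|_\infty\le CT^{-1}e^{-cj/T},\qquad \|\nabla b_l\|_\infty\le C/M.
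\]
Hence $Y=(1+\Delta_l/b_l)^{1/2}$ varies by at most $CM^{-1}T^{-1}e^{-cj/T}$ on any patch. From \eqref{eq:S},
\begin{equation}\label{eq:source}
\|S_l\|_\infty\le CT^{-3}e^{-c(l-l_1)/T}\qquad(l\ge l_1+n+1).
\end{equation}
Since $g$ is nondecreasing and $0\le g\le1$, equation \eqref{eq:norm} implies
\begin{equation}\label{eq:env}
g(\min u_l)\le u_{l+1}\le g(\max u_l)+\|S_l\|_\infty .
\end{equation}
Iterate the upper bound from layer $L_0-n$ to layer $L_0$. As $g$ is $1$-Lipschitz, we obtain
\begin{equation}\label{eq:upper}
\max u_{L_0}\le g^{\circ n}(2)+CnT^{-3}\le CT^{-2}.
\end{equation}

\paragraph{Step 4: conclusion.}
We apply Appendix Lemma~\ref{lem:envelope} with $p=2$ to $(u_{L_0+j},J_{L_0+j})_{j\ge0}$. Hypothesis (H1) follows from \eqref{eq:lower}, \eqref{eq:early} and \eqref{eq:upper}. Hypothesis (H2) follows from \eqref{eq:source} and \eqref{eq:env}. By \eqref{eq:norm} we have $\|J_{L_0+j}\|_\infty\le CT+j$, so the error in (H3) is at most $CT^{-3}e^{-cj/T}(T+j)$, as required. Thus, for $L\ge L_0$,
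\[
J_L=\tfrac14(L-L_0)+\tfrac38\log\Big(1+\frac{L-L_0}T\Big)+\bigO(T).
\]
We have $L-L_0=(L-L_*)_++\bigO(T)$. The logarithm differs from $\log L$ by at most $\log(L_0+T)$, which is $\bigO(T)$ by \eqref{eq:mixed}. Also $|K_L-J_L|\le L|h_L-1|\le CLe^{-cL/T}\le CT$. This proves the theorem for $L\ge L_0$.

For $T\le L\le L_0$, Fact~\ref{fact:heat}(a) gives $h_L\le C$. Then $K_L=\bigO(T)$, by \eqref{eq:crude} if $L\le n$ and by \eqref{eq:early} otherwise. The terms $(L-L_*)_+$ and $\log L$ are also $\bigO(T)$. \qed

\subsection{Proof of Corollary \ref{cor:rate}: the worst-case rate}
We first show that the largest delay satisfies $\sup L_*\sim L_M$ as $M\to\infty$. Let $\lambda_M$ be as in Fact~\ref{fact:heat}(c). Since $\|\Delta_{n+1}\|_2\le1$, Parseval's identity gives $\|\Delta_{n+1+j}\|_2\le\lambda_M^j$. Hence $L_*\le(1+o(1))L_M$ for all pairs. Conversely, fix a unit vector $e\in\R^{n_0}$ and take
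\[
x_\alpha=e,\qquad x'_\alpha=-\sqrt{2+\cos(2\pi\alpha_1/M)}\;e .
\]
All first-layer correlations are negative, so this pair lies in $B_\epsilon$. For $M\ge3$, we have $\|\Delta_l\|_2=|\hat P(2\pi/M,0,\dots,0)|^l/\sqrt8$, and therefore $L_*\sim L_M$.

By Theorem~\ref{thm:relu},
\begin{equation}\label{eq:err}
K_L/Q-L/4=-\tfrac14\min\{L,L_*\}+\tfrac38\log L+\bigO(M^2).
\end{equation}
This proves the limit $\frac14\min\{1,1/t\}$.

For the first statement, let $X=\min\{L,M^2\log M\}+\log L$. Equations \eqref{eq:mixed} and \eqref{eq:err} give $L\,\Err\le C(X+M^2)$. The pair $(x,-x)$, which has $L_*=1$, and the pair $(x,x')$ above give respectively
\[
L\,\Err\ge\tfrac38\log L-CM^2,\qquad L\,\Err\ge c\min\{L,M^2\log M\}-\tfrac38\log L-CM^2 .
\]
Adding twice the first inequality to the second yields $L\,\Err\ge cX-CM^2$.

Finally, $X/M^2\to\infty$ as $L/M^2\to\infty$, uniformly in $M$. The first term of $X$ ensures this for large $M$, and the second for bounded $M$. So $L\,\Err=\Theta(X)$ for $L\ge C_0M^2$, and $X=\Theta(\min\{L,M^2\log M+\log L\})$. \qed

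\subsection{Proof of Theorem \ref{thm:tanh}: Tanh on the EOC}\label{sec:ptanh}
In this proof, constants depend only on $\sigma_b,\sigma_w,\Lambda$ and $\epsilon$.

\paragraph{Variances.} Let $\Phi(a)=F(a,a,1)$ and $\gamma=\sigma_w^2/(\sigma_w^2+\sigma_b^2)<1$. From $0\le y\phi(y)\phi'(y)\le\phi(y)^2\le1$ we get
\[
0\le\frac{a\Phi'(a)}{\Phi(a)}\le1-\frac{\sigma_b^2}{\Phi(a)}\le\gamma .
\]
So $\Phi$ is a contraction in the variable $\log a$ and has a unique fixed point $q$. Averaging preserves intervals and $a_1,b_1\in[\sigma_b^2,\Lambda]$. It follows that $a_l,b_l,h_l=qe^{\bigO(\gamma^l)}$.

The functions $F$ and $\dot F$ are Lipschitz in $(a,b)$ on compact subsets of $(0,\infty)^2$, uniformly in $t$. On such sets $\dot F$ is bounded away from zero, because $\phi'>0$. Thus, uniformly in $t\in[-1,1]$,
\begin{equation}\label{eq:F}
F(a_l,b_l,t)=qf(t)+\bigO(\gamma^l),\qquad \dot F(a_l,b_l,t)=f'(t)\,e^{\bigO(\gamma^l)}.
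\end{equation}

\paragraph{Correlations.} We claim that
\begin{equation}\label{eq:tanhu}
e^{-C\gamma^l}Pg(u_l)\le u_{l+1}\le Pg(u_l)+C\gamma^l .
\end{equation}
The upper bound follows from the first part of \eqref{eq:F}. For the lower bound, two applications of the Cauchy--Schwarz inequality give
\[
h_{l+1}\ge P\sqrt{\Phi(a_l)\Phi(b_l)}\ge PF(a_l,b_l,1).
\]
Gaussian integration by parts gives $\partial_tF=\sqrt{ab}\,\dot F$. Hence
\[
h_{l+1}u_{l+1}\ge P\Big[h_l\int_{\rho_l}^1\dot F(a_l,b_l,t)\,dt\Big]\ge qe^{-C\gamma^l}Pg(u_l),
\]
which proves the claim.

Since $g$ is nondecreasing, and concave on $[0,1]$, induction on the lower bound in \eqref{eq:tanhu} yields
\[
u_l\ge\exp\Big(-C\sum_{i=1}^{l-1}\gamma^i\Big)\,g^{\circ(l-1)}(1)\,P^{l-1}(u_1/2).
\]
Set $T=N+1$. The hypothesis and Fact~\ref{fact:g}(c) give $\min u_T\ge c/T$. Iterating the upper bound over the last $\lfloor T/2\rfloor$ layers gives $\max u_T\le g^{\circ\lfloor T/2\rfloor}(2)+C\gamma^{T/2}\le C/T$.

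\paragraph{Kernel.} Let $J_l=K_l/q$. By \eqref{eq:rec} and \eqref{eq:F}, $\|J_{l+1}\|_\infty\le e^{C\gamma^l}\|J_l\|_\infty+C$, so $\|J_l\|_\infty\le Cl$. Consequently
\begin{equation}\label{eq:tanhJ}
J_{l+1}=P[g'(u_l)J_l]+1-u_{l+1}+\bigO(l\gamma^l).
\end{equation}
Appendix Lemma~\ref{lem:envelope} therefore applies to $(u_{T+j},J_{T+j})_{j\ge0}$, with $p=1$ and with $A$ independent of $T$. It gives $J_L=\frac13(L+\nu\log L)+\bigO(T)$ for $L\ge T$. For $L<T$, every term is $\bigO(T)$. If $x'=x$, then $u_l=0$, and \eqref{eq:tanhJ} gives $J_L=L+\bigO(1)$.

\paragraph{The sign of $\nu$.} We have $f^{(j)}(1)=\sigma_w^2q^{j-1}\E[\phi^{(j)}(\sqrt qZ)^2]$ and $f'(1)=1$. Moreover $\phi'=1-\phi^2$, $\phi''=-2\phi\phi'$ and $\phi'''=-2(1-3\phi^2)\phi'$. The change of variable $y=|\phi(\sqrt qZ)|$ gives
\[
\frac{f'''(1)}{f''(1)^2}=\frac{\int(1-3y^2)^2\,d\mu}{4\big(\int y^2\,d\mu\big)^2},
\]
where $\mu$ is the probability on $[0,1]$ with density proportional to $(1-y^2)\exp(-\operatorname{artanh}(y)^2/2q)$. The exponential factor is decreasing, so $\mu$ is stochastically smaller than the probability $\frac32(1-y^2)\,dy$. Therefore
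\[
\int y^2d\mu\le\frac15,\qquad \int(1-3y^2)_+^2\,d\mu\ge\frac32\int_0^{1/\sqrt3}(1-3y^2)^2(1-y^2)\,dy=\frac{16\sqrt3}{63}>\frac25 .
\]
Thus $f'''(1)/f''(1)^2>5/2$, and $\nu<-2/3$. \qed

\subsection{Proof of Proposition \ref{prop:local}: the local law}
By homogeneity we may assume $A=B=1$. All asymptotic relations below are uniform over the indicated ranges. For $\beta'\in\mathit{ker}$, the hypotheses give $Y(\beta+\beta')-Y(\beta)=\frac12G\cdot\beta'+o(|G|)$. The weights in \eqref{eq:S} are asymptotically uniform on the patch. Hence
\[
S_l(\beta)\sim S:=v|G|^2/8\qquad(L-2N\le l<L,\ \ |\beta-\alpha|_\infty\le3R-k).
\]
Note that $NS^{1/3}\ge c\log^2L$ and $S\ge cL^{-3}$. Let $(X_j)$ be the random walk on $\Z^D$ with steps uniform on $\mathit{ker}$. The maximal Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:exit}
\mathbb P\Big(\max_{j\le2N}|X_j-X_0|_\infty>R\Big)\le2De^{-R^2/(4k^2N)}=\bigO(e^{-c\log^2L}).
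\end{equation}

\paragraph{Step 1: the correlation.}
Fix $\delta\in(0,1)$. Let $S_\pm=(1\pm\delta)S$ and $g_\pm=S_\pm+(1-S_\pm)g$. Each map $g_\pm$ is nondecreasing and concave. It has a unique fixed point $u_\pm$, which solves $u-g(u)=S_\pm(1-g(u))$. Since $u-g(u)\sim su^{3/2}$ with $s=2\sqrt2/(3\pi)$, we have $u_\pm\sim(S_\pm/s)^{2/3}$.

Let $z_j^+=g_+^{\circ j}(2)$ and $z_j^-=g_-^{\circ j}(0)$. The chord of $g_\pm$ over $[0,u_\pm]$ has slope $1-S_\pm/u_\pm$. Concavity therefore gives
\begin{equation}\label{eq:relax}
|z_j^\pm-u_\pm|\le2(1-S_\pm/u_\pm)^j=\bigO(e^{-c\log^2L})\qquad(j\ge N),
\end{equation}
with $c$ depending on $\delta$. Writing $l=L-2N+j$, define
\[
w_j^+=h_l\,(u_l-z_j^+)_+,\qquad w_j^-=h_l\,(z_j^--u_l)_+ .
\]
Then $w_0^\pm=0$, and $w_j^\pm\le3$ within distance $3R$ of $\alpha$.

Within distance $3R-k$ we eventually have $S_-\le S_l\le S_+$. As $g\le1$, equation \eqref{eq:norm} gives there
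\[
u_{l+1}-z^+_{j+1}\le(1-S_l)P_l\big[g(u_l)-g(z_j^+)\big]\le(1-S_l)P_l(u_l-z_j^+)_+ .
\]
Multiplying by $h_{l+1}$ yields $w^+_{j+1}\le Pw_j^+$. In the same way, $w^-_{j+1}\le Pw^-_j$.

Start the walk at a point $\beta$ with $|\beta-\alpha|_\infty\le R+k$. Iterate these inequalities until the index $j$ reaches $0$ or the walk is at distance more than $R$ from $\beta$. By \eqref{eq:exit}, $w_j^\pm(\beta)=\bigO(e^{-c\log^2L})$ for $j\le2N$. This error and the one in \eqref{eq:relax} are $o(S^{2/3})$. Since $\delta$ was arbitrary,
\[
u_l(\beta)\sim(S/s)^{2/3}\qquad(L-N\le l\le L,\ \ |\beta-\alpha|_\infty\le R+k).
\]
In this range, $r_l\sim1$ and $1-g'(u_l)\sim\frac32s\,u_l^{1/2}\sim\mu$, where $\mu=(3S/\pi^2)^{1/3}$.

\paragraph{Step 2: the kernel.}
Start the walk at $\alpha$. Let $j_*$ be the smaller of $N$ and the first time at which $|X_j-\alpha|_\infty>R$. Put $\Pi_j=\prod_{i=1}^jg'(u_{L-i}(X_i))$. Iterating \eqref{eq:relu} gives
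\[
K_L(\alpha)=\E\Big[\sum_{j<j_*}\Pi_j\,r_{L-j}(X_j)+\Pi_{j_*}K_{L-j_*}(X_{j_*})\Big].
\]
By \eqref{eq:crude}, the bracket is always $\bigO(L)$. By \eqref{eq:exit}, the event $\{j_*<N\}$ then contributes $o(1)$. On $\{j_*=N\}$, Step~1 shows that the bracket equals $(1+o(1))/\mu+\bigO(Le^{-\mu N/2})$, and $\mu N\ge c\log^2L$. Hence $K_L(\alpha)\sim1/\mu=(8\pi^2/(3v|G|^2))^{1/3}$. \qed

\subsection{Proof of Theorem \ref{thm:large}: large images}
\paragraph{Part (a).} Constants may now depend on the law of a pixel. Set $\omega=L^{-(D+2)/4}$ and $G=\nabla(a_L-b_L)(0)$.

Consider a convolution operator on $V$ whose Fourier multiplier is $\bigO(|\theta|^j)\hat P(\theta)^l$, with $0\le j\le3$ and $L/2\le l\le L\le M^2$. By Fourier inversion, Parseval's identity and \eqref{eq:symbol}, its coefficients $(w_\beta)$ satisfy
\begin{equation}\label{eq:coef}
\max_\beta|w_\beta|\le CL^{-(D+j)/2},\qquad \sum_\beta w_\beta^2\le CL^{-D/2-j}.
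\end{equation}
The covariance of $G$ is
\[
\E[G_iG_{i'}]=\frac{\varsigma^2}{M^D}\sum_\theta(e^{\mathrm i\theta_i}-1)(e^{-\mathrm i\theta_{i'}}-1)\hat P(\theta)^{2L},
\]
where $\theta$ runs over the frequencies of $V$. In the variable $\sqrt L\theta$, this is a Riemann sum with mesh $2\pi\sqrt L/M\to0$. By \eqref{eq:symbol} and dominated convergence,
\[
\omega^{-2}\,\E[G_iG_{i'}]\to\frac{\varsigma^2}{(2\pi)^D}\int_{\R^D}y_iy_{i'}e^{-v|y|^2}dy=\frac{\varsigma^2\delta_{ii'}}{2v(4\pi v)^{D/2}} .
\]
By \eqref{eq:coef}, the largest coefficient of $G/\omega$ is $\bigO(L^{-D/4})$. Lyapunov's central limit theorem therefore gives
\begin{equation}\label{eq:clt}
G/\omega\longrightarrow\varsigma\,\big(2v(4\pi v)^{D/2}\big)^{-1/2}\,\mathbf Z\quad\text{in distribution.}
\end{equation}

For every $m\ge2$, the Marcinkiewicz--Zygmund inequality bounds $\E|\sum_\beta w_\beta(\mathcal E(\beta)-1)|^m$ by $C_m(\sum_\beta w_\beta^2)^{m/2}$. Let $\delta=1/50$. Apply \eqref{eq:coef} with $j=0,2,3$, take $m$ large, and use a union bound. With probability tending to one, for all $L/2\le l\le L$ and $|\beta|_\infty\le L$,
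\begin{equation}\label{eq:reg}
|a_l(\beta)-1|\le L^{-D/4+\delta},\quad |\nabla\nabla a_l(\beta)|\le\omega L^{-1/2+\delta},\quad |\nabla(a_{l+1}-a_l)(\beta)|\le\omega L^{-1+\delta},
\end{equation}
and the same bounds hold for $b_l$.

Fix $\Gamma>1$. Consider the event on which these bounds hold, $|\nabla a_L(0)|+|\nabla b_L(0)|\le\Gamma\omega$, and $|G|\ge\omega/\Gamma$. By \eqref{eq:coef} and \eqref{eq:clt}, the lower limit of its probability tends to one as $\Gamma\to\infty$. On this event, since $D\le3$, the parameters of Proposition~\ref{prop:local} satisfy $N=\bigO_\Gamma(L^{5/6}\log^2L)$ and $R=\bigO_\Gamma(L^{5/12}\log^2L)$. By \eqref{eq:reg}, the gradients $\nabla a_l$ and $\nabla b_l$ vary over the window of that proposition by at most
\[
C\omega\big(RL^{-1/2+\delta}+NL^{-1+\delta}\big)=o(\omega).
\]
Also $a_l,b_l\to1$ there, so $\nabla\log(a_l/b_l)=G+o(|G|)$.

The proposition applies to every sequence of realizations in these events, so its conclusion is uniform on them. It follows that $K_L(0)|G|^{2/3}\to(8\pi^2/(3v))^{1/3}$ in probability. Combining this with \eqref{eq:clt} proves (a).

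\paragraph{Part (b).} Take $G=G_0/M$. Then $N=\bigO(M^{2/3}\log^2L)=o(L)$ and $R=o(M)$, with constants depending on $G_0$. With the walk started at $0$, we have $a_l(\beta)=\E A((\beta+X_l)/M)$. Since $L=o(M^2)$, the point $(\beta+X_l)/M$ tends to $z$ in probability, uniformly over the window. As $A$ is $C^1$, we get $a_l(\beta)\to A(z)$, and $M\nabla a_l(\beta)$ tends to the gradient of $A$ at $z$. The same holds for $b_l$ and $B$. Proposition~\ref{prop:local} now gives the result. \qed

\appendix
\section*{Appendix}
\section{Some facts on the averaging operator and the correlation function}
The frequencies of $V$ are $\theta=2\pi\xi/M$ with $\xi\in\Z^D\cap(-M/2,M/2]^D$. The Fourier multiplier of $P$ is
\[
\hat P(\theta)=\prod_{i=1}^D\frac1{2k+1}\sum_{|m|\le k}\cos(m\theta_i).
\]
On $[-\pi,\pi]^D$ it has modulus one only at $0$. A Taylor expansion and compactness give
\begin{equation}\label{eq:symbol}
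\hat P(\theta)=1-\tfrac v2|\theta|^2+\bigO(|\theta|^4),\qquad |\hat P(\theta)|\le e^{-c|\theta|^2}.
\end{equation}
Let $\psi_j(\beta)=M^DP^j(0,\beta)=\sum_\theta\hat P(\theta)^je^{\mathrm i\theta\cdot\beta}$, so that $P^jz(\alpha)=\av{\psi_j(\alpha-\cdot)\,z}$.

\begin{fact}[Random walk on the torus]\label{fact:heat}
Let $T=M^2$. With constants depending only on $k$ and $D$:
\begin{enumerate}
\item[(a)] $\|\psi_j\|_\infty\le C\big(1+T/(j+1)\big)^{D/2}$ for $j\ge0$.
\item[(b)] $\|\psi_j-1\|_\infty+M\|\nabla\psi_j\|_\infty\le Ce^{-cj/T}$ for $j\ge T$. In particular, there is an integer $n\in[T,CT]$ such that $\|\psi_j-1\|_\infty\le1/4$ for all $j\ge n$.
\item[(c)] As $M\to\infty$, both $\lambda_M=\max_{\theta\ne0}|\hat P(\theta)|$, the maximum being over frequencies of $V$, and $\hat P(2\pi/M,0,\dots,0)$ equal $\exp(-(2\pi^2v+o(1))/T)$.
\end{enumerate}
\end{fact}
\begin{proof}
For $j\ge1$, we have $\|\psi_j\|_\infty\le\sum_{\xi\in\Z^D}e^{-cj|\xi|^2/T}$. Together with $\|\psi_0\|_\infty=T^{D/2}$, this gives (a). The left side of (b) is at most $C\sum_{\xi\ne0}|\xi|e^{-cj|\xi|^2/T}$. For (c), use the first part of \eqref{eq:symbol} for bounded $\xi$ and the second part for large $\xi$.
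\end{proof}

Set $(p,\kappa,\nu)=(2,9\pi^2/2,3/2)$ for ReLU. For Tanh, set $p=1$ and $\kappa=2/f''(1)$, with $\nu$ as in Theorem~\ref{thm:tanh}. Let $W(u)=(\kappa/u)^{1/p}$. The following expansions go back to \citet{hayou,hdr}.

\begin{fact}[Correlation function]\label{fact:g}
\leavevmode
\begin{enumerate}
\item[(a)] We have $g(0)=0$, $0\le g'\le1$, and $0<g(u)<u$ on $(0,2]$. For ReLU, $g$ is concave on $[0,2]$ and $g(2)=1$. For Tanh, $g$ is concave on $[0,1]$.
\item[(b)] Uniformly in $u\in(0,2]$, with $w=W(u)$,
\[
W(g(u))=w+1+\frac\nu w+\bigO(w^{-2}),\qquad g'(u)=1-\frac{p+1}w+\bigO(w^{-2}),
\]
and $c\le W(g(u))-w\le C$.
\item[(c)] Both $g^{\circ j}(1)$ and $g^{\circ j}(2)$ are $\Theta((j+1)^{-p})$.
\end{enumerate}
The constants depend only on $g$.
\end{fact}
\begin{proof}
For ReLU, $g'(u)=1-\arccos(1-u)/\pi$, which gives (a). We also get $g'(u)=1-\frac32su^{1/2}+\bigO(u^{3/2})$, where $s=2\sqrt2/(3\pi)$ and $su^{1/2}=2/w$. Hence $g(u)=u(1-2/w+\bigO(w^{-3}))$.

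For Tanh, Gaussian integration by parts gives
\[
f^{(j)}(t)=\sigma_w^2q^{j-1}\E[\phi^{(j)}(\sqrt qZ)\phi^{(j)}(\sqrt qZ_t)]\qquad(j\ge1,\ |t|\le1).
\]
Thus $f'>0$. By the Cauchy--Schwarz inequality, $f'\le f'(1)=1$, strictly on $(-1,1)$. For $t\in[0,1]$, the variables $Z$ and $Z_t$ are conditionally i.i.d.\ given a common Gaussian component, so $f''(t)\ge0$. This proves (a). Taylor's formula gives $g'(u)=1-2/w+\bigO(w^{-2})$ and $g(u)=u(1-1/w+(1-\nu)/w^2+\bigO(w^{-3}))$.

In both cases, expanding $W(g(u))=w\,(g(u)/u)^{-1/p}$ proves (b) near $u=0$. Away from $0$, it follows from continuity and $0<g(u)<u$. Iterating the last bound of (b) gives (c).
\end{proof}

\section{Technical lemmas}
\subsection{Envelopes of a perturbed recursion}
\begin{alemma}\label{lem:envelope}
Let $A,T\ge1$ and $\eta_j=Ae^{-j/(AT)}$. For $j\ge0$, let $u_j:V\to[0,2]$ and $J_j:V\to\R$, and let $P_j$ be a stochastic matrix on $V$. Assume that
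\begin{enumerate}
\item[(H1)] $A^{-1}T^{-p}\le u_0\le AT^{-p}$ and $\|J_0\|_\infty\le AT$;
\item[(H2)] $e^{-\eta_j/T}g(\min u_j)\le u_{j+1}\le g(\max u_j)+\eta_jT^{-p-1}$;
\item[(H3)] $\|J_{j+1}-P_j[g'(u_j)J_j]-1+u_{j+1}\|_\infty\le\eta_j$.
\end{enumerate}
Then, for a constant $C$ depending only on $A$ and $g$, and for all $j\ge0$,
\[
\Big\|J_j-\frac{j+\nu\log(1+j/T)}{p+2}\Big\|_\infty\le CT .
\]
\end{alemma}
\begin{proof}
Write $t_j=j+T$ and $\Gamma=W\circ g\circ W^{-1}$. Let $w_j^-=W(\max u_j)$ and $w_j^+=W(\min u_j)$, so that $w_j^-\le w_j^+$.

By (H2) and Fact~\ref{fact:g}(b),
\[
w^+_{j+1}\le e^{\eta_j/T}\Gamma(w_j^+)\le e^{\eta_j/T}(w_j^++C).
\]
Since $\sum_j\eta_j\le CT$, it follows that $w_j^+\le Ct_j$. The function $W$ is convex, with $W'=-W^{p+1}/(p\kappa)$. So (H2) gives
\begin{equation}\label{eq:w}
w^+_{j+1}\le\Gamma(w_j^+)+\xi_j,\qquad w^-_{j+1}\ge\Gamma(w_j^-)-\xi_j,\qquad \xi_j=C\eta_j(t_j/T)^{p+1},
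\end{equation}
and $\sum_j\xi_j\le CT$. In particular, $w_j^-\ge cj-CT$. On the other hand, $g(u)\le u$ and (H2) give $\max u_j\le CT^{-p}$, that is, $w_j^-\ge cT$. A convex combination of the two bounds gives $w_j^-\ge ct_j$.

Now sum \eqref{eq:w}, using the expansion in Fact~\ref{fact:g}(b):
\begin{equation}\label{eq:sum}
j+\nu\sum_{i<j}\frac1{w_i^-}-CT\le w_j^-\le w_j^+\le j+\nu\sum_{i<j}\frac1{w_i^+}+CT .
\end{equation}
As $1/w_i^\pm\le C/t_i$, this first gives $w_j^\pm=t_j+\bigO(T+\log(t_j/T))$. Hence
\[
\sum_{i\ge0}\Big|\frac1{w_i^\pm}-\frac1{t_i}\Big|\le C\sum_{i\ge0}\frac{T+\log(t_i/T)}{t_i^2}\le C .
\]
Substituting this into \eqref{eq:sum}, we obtain, at every location,
\[
W(u_j)=\omega_j+\bigO(T),\qquad ct_j\le W(u_j)\le Ct_j,\qquad\text{where }\omega_j=t_j+\nu\log(t_j/T).
\]

By Fact~\ref{fact:g}(b), $\omega_jg'(u_j)=\omega_j-(p+1)+\bigO(T/t_j)$. Moreover, $\omega_{j+1}-\omega_j-1$, $u_{j+1}$ and $\eta_j$ are all $\bigO(T/t_j)$. Let $E_j=J_j-\omega_j/(p+2)$. The constant terms in (H3) cancel, leaving
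\[
E_{j+1}=P_j[g'(u_j)E_j]+\bigO(T/t_j).
\]
Since $0\le g'\le1$, we first get $\|E_j\|_\infty\le Ct_j$. Next, $g'(u_j)\le1-c/t_j+C/t_j^2$ for some $c\in(0,1)$. Therefore
\[
\|E_{j+1}\|_\infty\le(1-c/t_j)\|E_j\|_\infty+CT/t_j .
\]
By induction, $\|E_j\|_\infty\le\max\{\|E_0\|_\infty,CT/c\}$, which proves the lemma.
\end{proof}

\subsection{Survival of mass under absorption}
\begin{alemma}\label{lem:mass}
Let $D\le3$ and $T=M^2$, and let $n$ be as in Fact~\ref{fact:heat}. Let $g$ be the ReLU map and $\hat g(z)=\frac12g(\min\{2z,2\})$. Let $\zeta_j$ and $U_j$ be nonnegative functions on $V$, with $\zeta_j=0$ for $j>n$, such that
\[
U_0\ge\zeta_0,\qquad U_{j+1}\ge P\hat g(U_j)+\zeta_{j+1}\quad(j\ge0).
\]
Then $\min U_{3n}\ge c\min\{T^{-2},\sum_j\av{\zeta_j}\}$, where $c$ depends only on $k$ and $D$.
\end{alemma}
\begin{proof}
The function $\hat g$ is nonnegative and nondecreasing, and $z-Cz^{3/2}\le\hat g(z)\le z$ for all $z\ge0$. We may assume that the total mass is positive. Let $\mu=\delta\min\{T^{-2},\sum_j\av{\zeta_j}\}$, where $\delta\in(0,1)$ is a small constant chosen below. Multiplying all $\zeta_j$ by the same factor in $(0,1)$ preserves the hypotheses, so we may assume $\sum_j\av{\zeta_j}=\mu$. Define
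\[
z_0=y_0=\zeta_0,\qquad z_{j+1}=P\hat g(z_j)+\zeta_{j+1},\qquad y_{j+1}=Py_j+\zeta_{j+1}.
\]
By induction, $0\le z_j\le\min\{y_j,U_j\}$.

With the convention $\psi_j=0$ for $j<0$,
\[
\frac{y_j(\alpha)}\mu=\sum_{i,\beta}\frac{\zeta_i(\beta)}{M^D\mu}\,\psi_{j-i}(\alpha-\beta).
\]
The weights in this sum add up to one. We use Jensen's inequality, then $\av{\psi_j}=1$ and Fact~\ref{fact:heat}(a):
\[
\sum_{j<2n}\av{y_j^{3/2}}\le\mu^{3/2}\sum_{j<2n}\av{\psi_j^{3/2}}\le C\mu^{3/2}\sum_{j<2n}\Big(1+\frac T{j+1}\Big)^{D/4}\le C\mu^{3/2}T\le C\sqrt\delta\,\mu .
\]
The third inequality uses $D<4$. Since $P$ preserves means, for $\delta$ small enough,
\[
\av{z_{2n}}\ge\mu-C\sum_{j<2n}\av{y_j^{3/2}}\ge\mu/2 .
\]

For $j\ge2n$, Fact~\ref{fact:heat}(b) gives $z_j\le y_j\le5\mu/4$. Decreasing $\delta$ if necessary, we have $\hat g(z_j)\ge(1-C\sqrt\mu)z_j\ge(1-\frac1{2T})z_j$. As $n\le CT$ and $\psi_n\ge3/4$, we conclude that
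\[
U_{3n}\ge z_{3n}\ge\Big(1-\frac1{2T}\Big)^nP^nz_{2n}\ge c\av{z_{2n}}\ge c\mu/2 .\qedhere
\]
\end{proof}

\end{document}
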